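\documentclass[preprint]{elsarticle}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\If}{\text{if }}
\newcommand{\Then}{\text{ then }}
\newcommand{\Else}{\text{ else }}
\newcommand{\pr}[1]{\mathit{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Decidability of the Many-Sorted Ackermann Fragment \\ with Equality and Function Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the finite many-sorted signatures of function symbols over which the Ackermann fragment, with equality and arbitrary relation symbols, is decidable. The answer is the same for satisfiability and for finite satisfiability. When all functions are unary, we also determine how the answer depends on the leading existential quantifiers. In particular, there is a three-sorted signature over which $[\forall\exists^*]_=$ is decidable while $[\exists\forall\exists^*]_=$ is not.
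\end{abstract}

\maketitle

\section{Introduction}

Among the prefix classes with equality and unrestricted relation symbols, the Ackermann fragment $[\exists^*\forall\exists^*]_=$ is the largest one that stays decidable when a function symbol is added. Shelah \cite{shelah} proved that one unary function can be added, both for satisfiability and for finite satisfiability, and Gurevich \cite{gurevich} proved that two cannot. The book \cite{bgg} contains proofs of both theorems.

In many-sorted logic, what matters is the way in which the function symbols connect the sorts. If they form no cycle, then $[\exists^*\forall^*]_=$ is decidable \cite{ars}, a fact that is widely used in verification \cite{padon}. The condition applies to Skolem functions as well, so it excludes even the sentence $\forall v\exists e\,(\mathrm{source}(e)=v)$. Elad and Shoham \cite{elad} have recently obtained decidable fragments that permit loops at one ordered sort. Apart from the order and its axioms, these fragments allow one variable of that sort and one argument of that sort per symbol. None of these results tells us which many-sorted signatures can take the place of Shelah's single function.

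The leading existential quantifiers are a second parameter. Jaakkola \cite{jaakkola} showed that the relational Ackermann fragment is \textsc{ExpTime}-complete with one of them, whereas it is \textsc{NExpTime}-complete with two \cite{kv}. We will see that in the presence of sorts and functions this parameter can separate decidable classes from undecidable ones.

A \emph{signature} $\Sigma$ consists of finitely many sorts and finitely many function symbols of positive arity. Equality and relation symbols of all arities, over any sorts, are always available. An \emph{Ackermann sentence} has the form
\[\exists\bar z\,\bigwedge_i\forall x_i\,\exists\bar y_i\,\psi_i(\bar z,x_i,\bar y_i),\]
where each $\psi_i$ is quantifier-free. The conjunction lets us quantify universally over several sorts. The variables $\bar z$ are the \emph{leading} ones.

The \emph{graph} of $\Sigma$ has the sorts as its vertices. A unary symbol contributes one arrow from its argument sort to its value sort. A symbol of higher arity contributes three such arrows for each argument position, because fixing the other arguments in different ways gives different unary functions. A \emph{branch} of a sort is a maximal path starting from it, where a path may repeat arrows and may be infinite. We call a sort
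\begin{itemize}
\item \emph{stratified}, if all of its branches are finite;
\item \emph{linear}, if it has exactly one branch, and this branch is infinite;
\item \emph{forked}, if it has exactly two branches, one finite and one infinite;
\item \emph{wild}, in all other cases.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $S_\forall$ be a set of sorts of a signature $\Sigma$, and consider the Ackermann sentences over $\Sigma$ whose universal variables have sorts in $S_\forall$. If every sort in $S_\forall$ is stratified or linear, then satisfiability and finite satisfiability are decidable. Otherwise both are undecidable, already for prenex sentences with prefix $\exists^*\forall\exists^*$.
\end{theorem}

For one sort this is the known classification. For several sorts it allows, for example, any number of sorts with a unary function of their own, next to an acyclic signature with functions of any arity. Relations and quantifier alternations may connect these sorts freely. On the other hand, the functions $\mathrm{next}:X\to X$ and $\mathrm{key}:X\to D$ of a linked list already make $X$ wild.

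For unary functions we also classify the effect of the leading quantifiers.

\begin{theorem}\label{thm:leading}
Suppose that all function symbols of $\Sigma$ are unary. Consider the Ackermann sentences over $\Sigma$ whose universal variables have sorts in $S_\forall$ and whose leading variables have sorts in a possibly empty set $S_\exists$. Satisfiability and finite satisfiability are decidable if
\begin{itemize}
\item[$(*)$] no sort in $S_\forall$ is wild, and no cycle of the graph is reachable both from a forked sort in $S_\forall$ and from a sort in $S_\exists$.
\end{itemize}
Otherwise both are undecidable, already for prenex sentences with one universal quantifier and at most one leading existential quantifier.
\end{theorem}

In the smallest signature with a forked sort, the theorem reads as follows.

\begin{corollary}
Over the signature $f:X\to X$, $p:A\to X$, $q:A\to D$, satisfiability and finite satisfiability are decidable for $[\forall\exists^*]_=$ and undecidable for $[\exists\forall\exists^*]_=$.
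\end{corollary}

For decidability we show that a sentence can refer from a distance to only boundedly many of the elements generated by its leading variables. What remains is reduced to Rabin's theorem on one unary function. Shelah's proof also relies on Rabin's theorem, but we do not use his result. For undecidability we show that a forked sort and one leading variable $c$ make it possible to refer to all of $c,f(c),f^2(c),\dots$.

\section{Preliminaries}

A structure $\A$ has domain $A$, and similarly for other letters. All sorts of a model are non-empty, but substructures and other auxiliary structures may have empty sorts. We regard the leading variables as constants. We write $\gen{\bar b}$ for the substructure generated by $\bar b$ and the constants, and $P$ for the substructure generated by the constants alone. In a \emph{partial} structure the functions may be partial. An \emph{embedding} of a partial structure is an injection that preserves sorts, constants, the defined function values, the relations and their complements.

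A \emph{domino system} is a finite set of tiles with a horizontal and a vertical matching relation. We use two published results.

\begin{theorem}[Rabin \cite{rabin}; see {\cite[Section 7.2]{bgg}}]\label{thm:rabin}
It is decidable whether a monadic second-order sentence about one unary function has a countable model, and also whether it has a finite model.
\end{theorem}

\begin{theorem}[Gurevich and Koryakov \cite{gk}]\label{thm:domino}
The domino systems that tile some torus $\mathbb{Z}_m\times\mathbb{Z}_m$ are recursively inseparable from those that do not tile $\mathbb{N}\times\mathbb{N}$.
\end{theorem}

We will apply Theorem \ref{thm:rabin} through a modal language. A \emph{layered structure} consists of a non-empty countable set $F$, a function $f:F\to F$ and a countable rooted tree of \emph{worlds}. Each world interprets a tuple $\bar X$ of unary predicates on $F$. \emph{Layered formulas} are evaluated at worlds. They extend first-order logic over $f$ and $\bar X$ by two operators. The formula ${\uparrow}\alpha$ says that the world has a parent and that $\alpha$ holds there. The formula $\Diamond\alpha$ says that $\alpha$ holds at some child, and it may be formed only if $\alpha$ has at most one free variable. This is the monodicity restriction of \cite{hwz}.

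\begin{lemma}\label{lem:layered}
Given a number $m$, a layered sentence $\alpha$ and a monadic second-order sentence $\mu$, it is decidable whether some layered structure of height at most $m$ satisfies $\alpha$ at every world and $\mu$ at the root. The same holds if $F$ is required to be finite.
\end{lemma}
\begin{proof}
Starting from the innermost ones, replace the subformulas $\Diamond\chi(x)$ by new atoms $Q_\chi(x)$, and add the predicates $Q_\chi$ to $\bar X$. If $\chi$ is a sentence, use $\exists x\,Q_\chi(x)$. We must now ensure that at each world $Q_\chi$ is the set of elements that satisfy $\chi$ at some child.

At a world of depth $j$, a formula without $\Diamond$ is a first-order statement about the interpretations $\bar X_0,\dots,\bar X_j$ along the path from the root. Let $G_{m+1}$ be false. For $j\le m$, let $G_j(\bar X_0,\dots,\bar X_j)$ say the following about the world of depth $j$.
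\begin{enumerate}
\item The sentence $\alpha$ holds.
\item If $j>0$, then for each $\chi$ every element satisfying $\chi$ is in the set $Q_\chi$ of the parent.
\item For each $\chi$ and each $x\in Q_\chi$ there is $\bar X_{j+1}$ such that $G_{j+1}$ holds and $\chi(x)$ holds at depth $j+1$.
\end{enumerate}
In a layered structure as required, every world of depth $j$ satisfies $G_j$, by downward induction. Conversely, from $\bar X_0$ satisfying $G_0$ we grow a tree by adding one child for each instance of the third clause. It remains to apply Theorem \ref{thm:rabin} to $\exists\bar X_0(\mu\wedge G_0)$.
\end{proof}

\section{Proof of decidability}

In this section we prove that $(*)$ implies decidability, for function symbols of any arity. This covers the positive parts of both theorems, since $(*)$ holds for every $S_\exists$ when all sorts in $S_\forall$ are stratified or linear. Let $\varphi$ be the input sentence. We first dispose of the part of the signature that the universal variables cannot reach.

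\begin{lemma}\label{lem:idle}
We may assume that no sort of $\Sigma$ is wild, and that no cycle is reachable both from a forked sort and from the sort of a constant.
\end{lemma}
\begin{proof}
Call a sort \emph{outer} if it is not reachable from $S_\forall$, and a function symbol \emph{idle} if all of its argument sorts are outer. Only idle symbols have outer values. We eliminate the idle symbols.

Using more existential variables, write each $\psi_i$ as a disjunction of satisfiable conjunctions $\delta$ of literals. We require that $\delta$ decides all equalities between its variables and constants, and that function symbols occur only in unnegated, unnested atoms $h(\bar u)=v$. Let $m$ bound the number of atoms in any $\delta$. Introduce a constant $z_t$ for each term $t$ of depth at most $m$ built from constants and idle symbols, with $z_c=c$. Add axioms for these constants saying that equal arguments give equal values. As long as $\delta$ has an idle atom $h(\bar u)=v$ whose arguments it declares equal to constants $z_{t_1},\dots,z_{t_k}$, replace this atom by $z_{h(\bar t)}=v$. Then delete the remaining idle atoms.

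A model of $\varphi$ expands to a model of the new sentence. Conversely, take a model of the new sentence and define the idle functions on the $z_t$ in the evident way. For each element and each conjunct that applies to it, fix a disjunct $\delta$ and a satisfying assignment. Give new elements as values to the variables of outer sorts that are not declared equal to a constant, respecting the equalities of $\delta$. On tuples containing these elements, interpret all symbols as the original $\delta$ demands. Every deleted atom has a new argument, so the original $\delta$ becomes true. New elements have outer sorts and need no witnesses. Any completion is therefore a model of $\varphi$, and the construction preserves finiteness.

The sorts that are not outer keep their branches, and none of them is wild. A forked one is reachable from a forked sort in $S_\forall$. A remaining arrow from an outer sort belongs to a non-unary symbol with an argument sort that is not outer. That argument sort has at least three branches, so it is stratified, and so is the value sort. Thus the outer sorts have become stratified. Finally, the sort of every $z_t$ was reachable from $S_\exists$, so $(*)$ gives the claim about cycles.
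\end{proof}

From now on we make these assumptions. Adding a sort with a loop if necessary, we also assume that some sort is not stratified. Elements inherit the adjectives of their sorts, and linear and forked elements are called \emph{nodes}.

Since no sort is wild, every symbol with an argument sort reachable from a linear or forked sort is unary. Each linear or forked sort has exactly one arrow that begins an infinite branch, and we write $f$ for all of these symbols. Sorts on cycles are linear, so iterating $f$ leads from a forked node to a linear one. The stratified sorts reachable from forked sorts are the \emph{side sorts}. Each of them has at most one outgoing arrow, written $g$. A linear sort is \emph{pure} if its cycle is not reachable from any forked sort. Thus $P$ consists of pure nodes and of a computably bounded number of stratified elements.

The nodes of a structure form a graph with edges $\{u,f(u)\}$, to which distances and connectedness refer. The \emph{orbit} of $u$ is $\{u,f(u),f^2(u),\dots\}$. A simple path between two nodes stays within the union of their orbits. Hence distances can be computed inside any substructure, and a connected set meets $P$ in a connected set.

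The \emph{rows} of a structure are its elements of side sorts outside $P$, together with a symbol $\bot$. They form a tree with root $\bot$. The parent $d^-$ of a row $d\ne\bot$ is $g(d)$ if this exists and lies outside $P$, and is $\bot$ otherwise. The row of a forked node is the first stratified element along its finite branch, or $\bot$ if that element is in $P$. The row of a linear node is $\bot$. All maps fix $\bot$, and $\bot$ is ignored when we generate substructures.

A \emph{witness} is a finite partial structure $\Y$ with a distinguished element $x$, subject to two conditions. First, the only values that may be undefined are values of $f$ at linear nodes. Second, whenever $x_i$ has the sort of $x$, there is a tuple $\bar b$ in $Y$ such that all terms of $\psi_i(x,\bar b)$ are defined and the formula is true. In a model of $\varphi$, every element $a$ is the distinguished element of a witness induced on some set $Y(a)$. To obtain it, collect $a$, the constants and the values of the relevant terms, and close under all functions except $f$ at linear nodes. These functions form no cycle, so $|Y(a)|\le n$ for a computable number $n$. All witnesses below have at most $n$ elements.

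The connected components of the nodes of a witness are its \emph{clusters}. In each cluster we fix a \emph{top}, that is, a linear node reached from all nodes of the cluster by iterating $f$ inside the witness.

Now let $\B$ be a structure, and let $K\subseteq P$ be a finite set containing the constants and all stratified elements of $P$. A tuple is \emph{local} if its entries outside $K$ satisfy the following conditions.
\begin{enumerate}
\item[(a)] Any two nodes among them are at distance less than $n$.
\item[(b)] The nodes among them that are outside $P$, if any, lie on the orbit of one of these nodes.
\item[(c)] They do not include both a pure node and a stratified element.
\end{enumerate}
The \emph{type} of $\bar b$ is the isomorphism type of $(\gen{\bar b},\bar b)$ with the relations restricted to local tuples. We only compare types in structures that share $P$ and $K$.

The next definition allows a witness to be found in $\B$ in separate parts. Consider a witness $(\Y,x)$ such that $Y\cap B$ is a subset of $P$ containing the constants and the stratified elements of $P$. Put $K_Y=K\cup(Y\cap B)$. The \emph{parts} of $\Y$ are the following subsets of $Y\cup K$.
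\begin{itemize}
\item For a stratified $y\in Y$, the part $S_y$ consists of $K_Y$ and the stratified elements generated by $y$ and the constants.
\item Let $Z$ be a cluster and $d$ a row of $\Y$, with $d=\bot$ if $Z$ is pure. The part $S_{Z,d}$ consists of $K_Y$, the linear nodes of $Z$, the forked nodes of $Z$ with row $d$, and $d$ with its ancestors.
\end{itemize}
The \emph{own part} of $x$ is $S_x$ if $x$ is stratified. Otherwise it is $S_{Z,d}$, where $Z$ and $d$ are the cluster and the row of $x$.

\begin{definition}
A \emph{weak witness} for $a\in B$ consists of a witness $(\Y,x)$ as above, an extension of its relations to $Y\cup K$, and a map from each part to $B$. The map of $S_{Z,d}$ is written $h_{Z,d}$. We require the following.
\begin{enumerate}
\item[(W1)] Each map is injective and preserves sorts and the function values defined in $\Y$. It fixes $K_Y$ pointwise and sends all other elements outside $P$. Every tuple with a local image satisfies the same relations as its image.
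\item[(W2)] For $d\ne\bot$, the maps $h_{Z,d}$ and $h_{Z,d^-}$ agree on the top of $Z$ and send $d^-$ to the same row $e$. For every linear $v\in Z$, the pairs $(h_{Z,d}(v),e)$ and $(h_{Z,d^-}(v),e)$ have the same type.
\item[(W3)] The map of the own part of $x$ sends $x$ to $a$. The set $K_Y\setminus K$ is contained in the cluster of $x$, and is empty if $x$ is stratified.
\end{enumerate}
The pair $(\B,K)$ is a \emph{weak model} if $B$ is countable, all sorts are non-empty, and every element has a weak witness.
\end{definition}

Our decision procedure has two steps.
\begin{enumerate}
\item Compute the number $N$ of Lemma \ref{lem:complete}.
\item \textbf{Accept} if there is a weak model with $|K|\le N$, and \textbf{reject} otherwise. For finite satisfiability, require in addition that the weak model has finitely many nodes.
\end{enumerate}
Lemmas \ref{lem:complete}, \ref{lem:sound} and \ref{lem:finite} show that the answer is correct, and Lemma \ref{lem:effective} shows that the second step is effective.

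We begin with the passage from a countable model $\A$ of $\varphi$ to a weak model. Let $K_0$ consist of the constants, the stratified elements of $P$, and the nodes that have at least two $f$-preimages in $P$. The nodes of $P$ form a union of orbits of constants. So $|K_0|$, and the number of neighbours that a node has in $P$, are computably bounded. A \emph{piece} is a connected set of at most $n$ nodes that meets $P$.

The difficulty is (W3), since a witness in $\A$ may use pieces anywhere along $P$. We will put the rare pieces into $K$, much as one treats the kings of two-variable logic \cite{gkv}. The frequent pieces will be copied to new cycles. A map from a set of nodes disjoint from $K$ is called \emph{faithful} if it is injective, preserves sorts and $f$, and, once extended by the identity on $K$, preserves the truth values of the relations on tuples with a local image.

\begin{lemma}\label{lem:detach}
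There is a computable function $H$ with the following property. Let $K$ be finite with $K_0\subseteq K\subseteq P$, and let $H(|K|)$ pairwise disjoint pieces be given. Then $\A$ can be extended by a set $E$ of new pure nodes, closed under $f$, with a map $b\mapsto b^\circ$ from $E$ to $A$ such that
\begin{enumerate}
\item[(i)] every $b^\circ$ is at distance more than $n$ from $K$, and some $b^\circ$ lies in a given piece;
\item[(ii)] every connected set of at most $n$ nodes containing $b^\circ$ has a faithful map into $E$ that sends $b^\circ$ to $b$.
\end{enumerate}
The set $E$ is countable, and it is finite if $A$ is finite.
\end{lemma}
\begin{proof}
The nodes of $P\setminus K$ form at most $|K|$ directed paths, each beginning at $f(k)$ for some $k\in K$. Write $p+j$ for the node $j$ steps after $p$ on its path. Let $T(p)$ be the set of nodes whose orbit first meets $P$ at $p$.

Suppose that $p$ is at distance more than $n$ from $K$. Consider the partial structures induced on $K\cup\{p-n,\dots,p+n\}\cup U$, where $U\subseteq T(p)$ is connected, contains $p$ and has at most $n$ elements. The \emph{colour} of $p$ is the set of their isomorphism types, with the elements of $K$ and the nodes $p+j$ named. The number of colours is computably bounded in $|K|$.

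Choose a node of $P$ in each given piece. If $H(|K|)$ is large enough, then two chosen nodes $p$ and $p+\ell$ lie on one path at distance more than $2n$ from $K$, satisfy $\ell>4n$, and are such that $p+j$ and $p+\ell+j$ have the same colour whenever $|j|\le n$. Let $E$ be a copy of $\bigcup_{0\le j<\ell}T(p+j)$ in which $f$ sends the copy of $p+\ell-1$ to the copy of $p$. Let $b^\circ$ be the original of $b$. Then (i) holds.

Consider a local tuple with an entry in $E$. Its entries outside $K$ lie on the orbit of one entry $b$, at distance less than $n$ from it. Say $b^\circ\in T(p+j)$. Replace the entries of $E$ that are off the cycle by their originals. An entry on the cycle is the copy of $p+(j'\bmod\ell)$ for a unique $j'$ with $|j'-j|<n$, and we replace it by $p+j'$. We give the tuple the relations of the resulting tuple of $\A$.

The choice of $b$ is ambiguous only if all entries in $E$ are on the cycle. Two choices then give either the same tuple or corresponding tuples around $p$ and $p+\ell$, and these nodes have the same colour. So the definition is consistent. The other new tuples get arbitrary relations.

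For (ii), let $b^\circ\in T(p+j)$ and let $Z$ be the given connected set. It meets $T(p+j')$ only for $|j'-j|<n$. If $0\le j'<\ell$, we map $Z\cap T(p+j')$ to its copy. Otherwise this intersection, if non-empty, is connected and contains $p+j'$, which has the colour of $p+(j'\bmod\ell)$. We map it to the copy of a matching subset of $T(p+(j'\bmod\ell))$. A tuple with a local image involves only $K$, one of these intersections, and the nodes of $P$ within distance $n$ of its root. Colours record exactly such tuples, so the map is faithful.
\end{proof}

For $X\subseteq P$, let $X^{+j}$ consist of $X$ and the nodes of $P$ within distance $j$ of $X$. The \emph{pattern over $X$} of a piece $Z$ disjoint from $X$ is the isomorphism type of the partial structure induced on $Z\cup X$, with the elements of $X$ named.

\begin{lemma}\label{lem:gap}
There are sets $K_0\subseteq K_1\subseteq\dots\subseteq K_{n+1}\subseteq P$ such that the following holds for $K=K_{n+1}^{+n}$ and every $i\le n$. We have $K_i^{+1}\subseteq K_{i+1}$, and every piece disjoint from $K_{i+1}$ shares its pattern over $K_i$ with $H(|K|)$ pairwise disjoint pieces. Moreover, $|K|\le N$ for a number $N$ computable from $\varphi$.
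\end{lemma}
\begin{proof}
Start with $K_{i+1}=K_i^{+1}$ for all $i$. Let $w_i$ be the number of patterns over $K_i$ of pieces disjoint from $K_{i+1}$.

Suppose that the requirement fails for some $i$ and some pattern. Take a maximal family of pairwise disjoint pieces with this pattern. It has fewer than $H(|K|)$ members. Add their elements in $P$ to $K_{i+1}$, and reset $K_{j+1}=K_j^{+1}$ for $j>i$. Two pieces that intersect have a common element in $P$, so every piece with this pattern now meets $K_{i+1}$. Hence $w_i$ has decreased, while $w_0,\dots,w_{i-1}$ are unchanged.

We repeat this step as long as possible. After $t$ steps, $|K|$ and all $w_i$ are at most $r(t)$, for a computable increasing function $r$ that does not depend on $\A$. The lexicographically decreasing sequences in $\mathbb{N}^{n+1}$ whose $t$-th member is bounded by $r(t)$ form a finitely branching tree without infinite branches. By K\"onig's lemma this tree is finite, so its height $t_0$ can be computed. Take $N=r(t_0)$.
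\end{proof}

\begin{lemma}\label{lem:complete}
There is a number $N$, computable from $\varphi$, such that if $\varphi$ has a model, then it has a weak model with $|K|\le N$. If $\varphi$ has a finite model, then the weak model can be chosen finite.
\end{lemma}
\begin{proof}
Take a countable model $\A$ and the sets of Lemma \ref{lem:gap}. For each $a\in A$ we choose an index $i=i(a)$. If $a$ is a node whose cluster in $Y(a)$ meets $K_n$, let $i=n$. Otherwise $a\notin K_n\setminus K_0$, and since $|Y(a)|\le n$ we can choose $i<n$ such that $Y(a)$ avoids $K_{i+1}\setminus K_i$.

A cluster of $Y(a)$ is \emph{movable} if it does not contain $a$, meets $P$ and avoids $K_{i+1}$. Let $Z$ be any other cluster not containing $a$. If $i=n$, then $Z\cap P\subseteq K$. If $i<n$, then $Z\cap P\subseteq K_i$, because $Z\cap P$ is connected and $K_i^{+1}\subseteq K_{i+1}$.

For every $a$ and every movable cluster $Z$ of $Y(a)$, apply Lemma \ref{lem:detach} to $H(|K|)$ disjoint pieces with the pattern of $Z$ over $K_i$. Add the resulting set $E_{a,Z}$ to $\A$, using a different set for each pair $(a,Z)$. Composing an isomorphism of patterns with a faithful map, we get a map $Z\to E_{a,Z}$. It preserves the relations on the tuples from $Z\cup K_i$ that have a local image. Let $\B$ be the structure with all these sets added. It is countable, and finite if $\A$ is.

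Consider $a\in A$. Let $\Y$ be a copy of $Y(a)$ in which the elements of $P$ outside the movable clusters are kept and all other elements are renamed. By the observations above, $K_Y\setminus K$ lies in the cluster of $x$, and $Y\cap K_n\subseteq K_i$. Define $h:Y\cup K\to B$ to be the identity on $K$, the map just described on each movable cluster, and the map to the originals elsewhere.

We check the tuples from $Y$ that lie in one part and have a local image. If such a tuple has no entry in a movable cluster, its image is its original. If it has an entry in a movable cluster $Z$, then all its entries are in $Z\cup(Y\cap K)$. It therefore has the right relations unless it has an entry in $K\setminus K_n$. In that case we redefine the relations of $\B$ on its image to make them right. These changes do not conflict, because $E_{a,Z}$ serves only the pair $(a,Z)$.

After all these changes have been made, we give each tuple from $Y\cup K$ that is not contained in $Y$ the relations of its image under $h$. The restrictions of $h$ to the parts then satisfy (W1) and (W3). They satisfy (W2) because they are restrictions of a single map.

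Finally, consider a new node $b$ in one of the added sets $E$. The cluster of $b^\circ$ in $Y(b^\circ)$ is disjoint from $K$. Hence $i(b^\circ)<n$, and the witness just used for $b^\circ$ satisfies $Y\cap K\subseteq K_n$. We use the same witness for $b$, with all nodes of the cluster of $x$ renamed. On this cluster we let $h$ be a faithful map into $E$ with $h(x)=b$. Every redefined tuple has an entry in $K\setminus K_n$, so $h$ is still correct on the tuples of $Y$ in the part of this cluster. Extending the relations to $Y\cup K$ as before gives a weak witness for $b$.
\end{proof}

For the converse we first assemble the parts of a weak witness. We then add witnesses in stages, as in \cite{jaakkola}.

\begin{lemma}\label{lem:sound}
If $(\B,K)$ is a weak model, then $\varphi$ has a model in which every element has the type of an element of $\B$.
\end{lemma}
\begin{proof}
Fix $a\in B$ and a weak witness for it. We construct a structure $\W_a$ containing $P$ and $\Y$, in which $x$ has the type of $a$ and every element has the type of an element of $\B$.

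Start with $Y\cup P$. For each cluster $Z$, add a copy of the orbits of the nodes $h_{Z,\bot}(v)$, for linear $v\in Z$. In this copy the elements of $P$ are kept, $h_{Z,\bot}(v)$ is replaced by $v$, and the remaining nodes are replaced by new ones, different for different clusters. Now all functions are total.

A \emph{site} $\sigma$ is either a stratified $y\in Y$, with part $S_y$, or a pair $(v,d)$ with $v\in Z\cap S_{Z,d}$, with part $S_{Z,d}$. The set $\gen\sigma\cap(Y\cup K)$ is contained in the part of $\sigma$. We claim that the map of the part, restricted to this set, extends to a function-preserving bijection $h_\sigma$ from $\gen\sigma$ onto the substructure of $\B$ generated by the image of $\sigma$.

For stratified sites and for $d=\bot$ this follows from (W1) and the construction. For $d\ne\bot$, condition (W2) shows that $h_{Z,d}$ and $h_{Z,\bot}$ agree on the top and send the same linear nodes of $Z$ to a cycle. They agree on those nodes, since $f$ is injective on a cycle. So on the linear nodes of the orbit of $v$ they differ only along the simple path leading to the orbit of the top, and the claim follows.

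Give each local tuple in $\gen\sigma$ the relations of its image under $h_\sigma$. We must check that a local tuple $\bar e$ in $\gen\sigma\cap\gen{\sigma'}$ gets the same relations from both sites.
\begin{enumerate}
\item If $\bar e$ lies in $P$, then both maps fix it.
\item Suppose that $\bar e$ has entries outside $P$, all of them stratified. By (c) it lies in $Y\cup K$, and by (W1) both sites give it the relations that it has there.
\item Suppose that $\bar e$ contains a node outside $P$. Then $\sigma=(v,d)$ and $\sigma'=(v',d')$ belong to the same cluster $Z$. The orbits of $v$ and $v'$ intersect in the orbit of some $w\in Z$. If $d=d'$, the two maps agree on $\bar e$. Otherwise $w$ is linear and $\bar e$ lies in $\gen{w,d''}$, where $d''$ is the nearest common ancestor of $d$ and $d'$. By (W2), the sites $(w,e)$ and $(w,e^-)$ give the same relations to the local tuples of $\gen{w,e^-}$, for every row $e\ne\bot$. So both $\sigma$ and $\sigma'$ agree with $(w,d'')$ on $\bar e$.
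\end{enumerate}
By (W1), the tuples of $Y$ treated so far have received their relations in $\Y$. We give the other tuples of $Y$ their relations in $\Y$ too, and complete the structure arbitrarily. Every element lies in some $\gen\sigma$, so $\W_a$ is as promised.

Every tuple from $Y\cap\gen x$ is local. Indeed, by (W3) its nodes outside $K$ lie in the cluster of $x$, which gives (a). Condition (b) holds for all tuples of $\gen x$. For (c), if $x$ is pure, then $\gen x$ has no stratified element outside $K$. If $x$ is not pure, then $Y\cap\gen x$ has no pure node outside $K$.

Now let $\A_0=\B$. Suppose that every element $b$ of $\A_m$ has the type of some $a\in B$. For each $b$, attach a copy of $\W_a$ by identifying $\gen x$ with $\gen b$, all other elements being new. Tuples of $A_m$ keep their relations and function values. A tuple of a copy that contains a new element gets them from the copy. Completing this arbitrarily gives an extension $\A_{m+1}$ of $\A_m$.

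Within a copy of $\W_a$, only non-local tuples of $\gen x$ can have changed their relations. Hence all types are preserved, and $\Y$ embeds into $\A_{m+1}$ with $x$ sent to $b$. The union of the structures $\A_m$ is the required model.
\end{proof}

If the weak model has finitely many nodes, then the orbits in the model just constructed have bounded size. The next lemma turns such a model into a finite one. It adapts Fagin's extension axioms \cite{fagin} to sorts of very different sizes. Random models were used for the decision problem by Gurevich and Shelah \cite{gs}.

\begin{lemma}\label{lem:finite}
If $\varphi$ has a model $\A$ whose orbits have bounded finite size, then $\varphi$ has a finite model.
\end{lemma}
\begin{proof}
We first reduce to a signature without cycles. Choose a base point on every $f$-cycle of $\A$. The \emph{shape} of a node $u$ is the isomorphism type, with respect to sorts and $f$, of its orbit with $u$ and the base point marked. Finitely many shapes occur, and the shape of $u$ determines that of $f(u)$.

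Replace the linear and forked sorts by one sort for each shape of a node off the cycles and one for each shape of a base point. A node on a cycle is represented by its base point together with its shape. Accordingly, a function leading onto a cycle now returns the base point, and base points have no outgoing function. Split each relation symbol according to the shapes of its arguments. Once shapes are assigned to the variables, every term has a known shape and a representing term. A case distinction on shapes therefore translates $\varphi$ into a satisfiable Ackermann sentence over a signature without cycles. A finite model of the translation gives a finite model of $\varphi$ when each base point is expanded to a cycle.

So assume that the sorts are $s_1,\dots,s_k$ and that the value sort of each symbol precedes its argument sorts. The sets $Y(a)$ are now substructures of size at most $n$. Ignore the constants for the moment. We claim that some finite structure $\mathfrak C$ has the following extension property: if $\mathfrak V\subseteq\W$ are structures with $|W|\le n$, then every embedding of $\mathfrak V$ into $\mathfrak C$ extends to $\W$. Adding the elements of $W\setminus V$ in the order of their sorts gives a substructure at every step. So it is enough to treat $W=V\cup\{y\}$.

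Let $t\ge1$ bound the number of function values and atomic facts in a structure of size $n$. Put $e_0=0$ and $e_j=te_{j-1}+1$. Give the sort $s_j$ exactly $M^{e_j}$ elements, and choose all function values and atomic facts uniformly and independently. Fix an injection of $V$, and let $y$ have sort $s_j$. The function values with argument $y$ have earlier sorts. Given that the injection is an embedding, each of at least $M^{e_j}-n$ candidates for $y$ therefore succeeds with probability at least $(2M^{e_{j-1}})^{-t}$, and these events are independent. For large $M$, they all fail with probability at most $\exp(-M/2^{t+1})$. There are only polynomially many injections in terms of $M$, which proves the claim.

Embed $P$ into $\mathfrak C$ and interpret the constants accordingly. Call $b\in C$ \emph{good} if $(\gen b,b)$ is isomorphic to $(\gen a,a)$ for some $a\in A$. By the extension property, every sort has good elements. Moreover, such an isomorphism extends to an embedding of $Y(a)$, whose image consists of good elements. Restrict $\mathfrak C$ to the good elements, and redefine arbitrarily the function values that are not good. The result is a finite model.
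\end{proof}

\begin{lemma}\label{lem:effective}
Given $\varphi$ and $N$, it is decidable whether there is a weak model with $|K|\le N$, and also whether there is such a weak model with finitely many nodes.
\end{lemma}
\begin{proof}
We reduce both questions to Lemma \ref{lem:layered}. There are finitely many possibilities for the partial structure induced on $K$. The type of a stratified $y$ is given by the partial structure on $K$ and the stratified elements of $\gen y$, which has bounded size. So there are finitely many possibilities for the set $\Theta$ of these types. We try all of them in which $\Theta$ has a member of each stratified sort and contains the types of all stratified elements of its members.

\emph{Coding a structure.} Let $F$ be the set of nodes of $\B$, and let the worlds be its rows. The height of this tree is at most the number of sorts. At the root we mark the sorts, the individual nodes of $K$, the nodes of $P$ and the nodes on cycles. The nodes of $P$ and of the cycles induce a graph of bounded degree. We label them with boundedly many labels, so that distinct nodes within distance $2n$ have distinct labels. The sentence $\mu$ says that all these marks are correct.

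The \emph{view} of $(v,d)$ consists of the elements of $\gen{v,d}$ that are stratified, belong to $K$, or are at distance less than $n$ from $v$. Each of them has a name from a fixed finite list: it is an element of $K$, a term $g^j(d)$, a term $f^j(v)$ with $j<n$, or a label. The nodes so named are first-order definable from $v$.

At the world $d$ we record the type of $d$ and mark the forked nodes with row $d$. For $d=\bot$ we also record the elements of $K$ to which their finite branches lead. For every $v$ that is linear or marked, we record the relations on the local tuples of the view of $(v,d)$. A layered sentence expresses the following.
\begin{itemize}
\item The recorded types lie in $\Theta$ and fit the parent relation.
\item The marks of a forked node pass to its $f$-image, if that is forked. Every linear sort occurs, and every forked sort has a marked node at some world.
\item Records of the same tuple agree within a world, between a world and its parent, and with the recorded types and the structure on $K$.
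\end{itemize}

Conversely, a layered structure with these properties defines a structure. Its linear nodes are those of $F$. Its forked nodes are the pairs consisting of a world and a node marked there. Its stratified elements are those of $K$, the worlds other than the root, and the elements of copies of the members of $\Theta$, disjoint outside $K$. Everything that is not recorded is defined arbitrarily. The types of its stratified elements are exactly those in $\Theta$.

\emph{Expressing weak witnesses.} Up to renaming there are finitely many choices for $(\Y,x)$, for its intersections with $K$ and $P$, and for the relations on $Y\cup K$. We take a disjunction over those that satisfy the second half of (W3). Fix one choice.

Every local tuple in the image of a part lies in $K$, in a recorded view or in the type of a stratified element. So (W1) can be read from the records. The requirements on the pure clusters together form a first-order condition at the root, in which the elements of $K_Y\setminus K$ are quantified existentially. By (a) and (c), these elements impose no further requirements on the other parts. The maps of the parts $S_y$ exist exactly when the types of the elements $y$, as given by $Y\cup K$, lie in $\Theta$.

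Let $Z$ be a cluster that is not pure. Suppose that $h=h_{Z,d}$ and $h'=h_{Z,d^-}$ agree on the top and send $d^-$ to $e$. Then the type condition of (W2) is equivalent to the following: for each linear $v\in Z$, the views of $(h(v),e)$ and $(h'(v),e)$ are isomorphic with respect to local tuples, and $h(v)$ lies on a cycle exactly when $h'(v)$ does. This is clearly necessary. If it holds, then $f^j(h(v))\mapsto f^j(h'(v))$ is a bijection of orbits that fixes the orbit of the image of the top. A local tuple that it moves lies in the view of $(h(w),e)$ for some $w\in Z$, so its relations are preserved.

We therefore take a further disjunction over all assignments of views and cycle marks to the pairs $(v,d)$, for linear $v\in Z$, such that the data for $(v,d)$ restrict to the data for $(v,d^-)$. Let the first-order formula $\alpha_d(t)$ say that some map of $S_{Z,d}$ satisfies (W1), sends $d$ to the current world, sends the top to $t$, and yields the assigned data. Put
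\[\beta_d(t):=\alpha_d(t)\wedge\bigwedge_{e\,:\,e^-=d}\Diamond\beta_e(t),\]
where $e$ ranges over the rows of $\Y$. If $x\notin Z$, then the maps for $Z$ exist exactly when $\exists t\,\beta_\bot(t)$ holds at the root.

If $x\in Z$, let $d_0,\dots,d_k=\bot$ be the row of $x$ and its ancestors. Let $\alpha'(t,a)$ be $\alpha_{d_0}(t)$ with the added requirement that $x$ is sent to $a$. The maps exist exactly when
\[\exists t\,\Big(\alpha'(t,a)\wedge\bigwedge_{j\le k}{\uparrow}^j\beta_{d_j}(t)\Big)\]
holds at the row of $a$. In both cases $\Diamond$ is applied only to formulas with the single free variable $t$.

We can thus say in a layered sentence that every node has a weak witness. For a stratified element, the existence of a weak witness depends only on its type, and we require it for every member of $\Theta$. The code of a weak model satisfies all these sentences, and every layered structure satisfying them defines a weak model. If $F$ is finite, then the tree of worlds can be taken finite, by the proof of Lemma \ref{lem:layered}. The weak model then has finitely many nodes.
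\end{proof}

The assumption on the constants entered the proof through condition (c). Because of it, a cycle added in Lemma \ref{lem:detach} has to be related correctly only to the finite set $K$. If a forked sort reaches the cycle of a constant, then one row can be carried both along the orbit of the constant and along a supposed copy of it. The next section shows that this is enough to tell the two apart.

\section{Proof of undecidability}

Given a domino system, we construct a sentence that has a finite model if the system tiles a torus, and has no model if the system does not tile $\mathbb{N}\times\mathbb{N}$. By Theorem \ref{thm:domino}, both decision problems are then undecidable.

Every path in the graph of $\Sigma$ denotes a term in one variable. The arrow of a unary symbol $h$ denotes $h(x)$. The $k$-th arrow for an argument position of a non-unary symbol $h$ denotes $h(z_k,\dots,x,\dots,z_k)$, where $z_1,z_2,z_3$ are constants that we introduce for each sort. In a unary signature these constants are not needed.

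Fix a sort $s$ and paths $p_1,\dots,p_r$ from $s$, where $r\ge2$ and none of them is an initial segment of another. For some of the indices $j$, fix a non-empty closed path $f_j$ at the end of $p_j$. Optionally, fix a constant together with a path from its sort to the end of $p_1$, and let $c$ be the resulting ground term.

We describe our sentences in an auxiliary language with sorts $1,\dots,r$. It has a function symbol $f_j$ on sort $j$ for each chosen closed path, possibly a constant $c$ of sort $1$, and arbitrary relation symbols. Some relation symbols of sort $1\times\dots\times r$ are called \emph{processes}. A \emph{body} is built from literals by $\wedge$, $\vee$ and $\exists$, and contains no negated process. A \emph{rule} is the universal closure of $Q(u_1,\dots,u_r)\to\chi(u_1,\dots,u_r)$, where $Q$ is a process and $\chi$ is a body. A \emph{rule system} consists of finitely many rules and a body without free variables, called its \emph{start}.

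\begin{lemma}\label{lem:rules}
A rule system can be effectively translated into a $\forall\exists^*$ sentence over $\Sigma$ whose universal variable has sort $s$ and whose constants are those of the chosen terms. If the sentence has a model, then so has the system. If the system has a finite model, then so has the sentence.
\end{lemma}
\begin{proof}
Read sort $j$ as the end of $p_j$, and read $f_j$ and $c$ as the chosen terms. For each process $Q$ take a unary predicate $Q'$ on $s$. In the bodies, replace $Q(t_1,\dots,t_r)$ by $\exists y\,(Q'(y)\wedge\bigwedge_j p_j(y)=t_j)$. Replace each rule by $\forall x\,(Q'(x)\to\chi(p_1(x),\dots,p_r(x)))$. The conjunction of these sentences and the start has a prenex form with prefix $\forall\exists^*$. A model of it satisfies the system when each $Q$ is defined by its replacement.

Conversely, take a finite model of the system, with disjoint sorts $X_1,\dots,X_r$. Add distinct new elements for the constants $z_k$. For every $u\in X_j$, add a chain of new intermediate elements along which the closed path $f_j$, if there is one, leads from $u$ to $f_j(u)$. For every tuple $\bar u\in X_1\times\dots\times X_r$, add a tree of new elements whose root $y$ satisfies $p_j(y)=u_j$ for all $j$. Put $y$ in $Q'$ exactly when $Q(\bar u)$ holds, and put no other elements in $Q'$. If $c$ is used, realize its path by one more chain.

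Each pair of an element and an arrow is used at most once, and different pairs concern different function values. So no value is prescribed twice. Any completion with non-empty finite sorts is a model of the sentence.
\end{proof}

We represent tiles by binary relation symbols, using separate symbols for each pair of sorts. Let $\theta(u,u',v,v')$ be a quantifier-free formula saying that each of $(u,v)$, $(u',v)$ and $(u,v')$ carries exactly one tile, that the first and the second match horizontally, and that the first and the third match vertically.

\begin{lemma}\label{lem:wild}
If $s$ is wild, then satisfiability and finite satisfiability are undecidable for $\exists^*\forall\exists^*$ sentences whose universal variable has sort $s$. If all function symbols are unary, no leading quantifier is needed.
\end{lemma}
\begin{proof}
Suppose first that $s$ has two infinite branches. Choose initial segments $p_1$ and $p_2$ that pass the point where the branches separate and end at closed paths $f_1$ and $f_2$. Use the start $\exists u\exists v\,Q(u,v)$ and the rule
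\[Q(u,v)\to\theta(u,f_1u,v,f_2v)\wedge Q(f_1u,v)\wedge Q(u,f_2v).\]
In any model the pairs $(f_1^iu,f_2^jv)$ carry a tiling of $\mathbb{N}\times\mathbb{N}$. A tiling of a torus gives a finite model in which both sorts are cycles.

Otherwise $s$ has one infinite branch and two distinct finite branches $p_2$ and $p_3$. Let $p_1$ be an initial segment of the infinite branch that is longer than both and ends at a closed path $f$. Use the start $\exists u\exists v\exists w\,Q(u,v,w)$ and the rules
\begin{align*}
Q(u,v,w)&\to\theta(u,fu,v,w)\wedge Q(fu,v,w)\wedge\exists v'\,R(u,v',w),\\
R(u,v,w)&\to\theta(u,fu,w,v)\wedge R(fu,v,w)\wedge\exists w'\,Q(u,v,w').
\end{align*}
Keeping $u$ fixed and following the existential quantifiers gives a sequence $v_0,w_0,v_1,w_1,\dots$. Its members, paired with the elements $f^iu$, carry a tiling of $\mathbb{N}\times\mathbb{N}$. A tiled torus can be assumed to have even side. It then gives a finite model whose three sorts are the horizontal coordinates, the even vertical coordinates and the odd ones.
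\end{proof}

A forked sort lets a process remember only one node and one element of a side sort. To compare two positions, the process must choose the second one by an existential quantifier. Nothing obvious prevents it from choosing a node that merely resembles the intended one. We exclude such choices by induction along the orbit of the constant.

\begin{lemma}\label{lem:fork}
Suppose that $s$ is forked and that its cycle is reachable from a sort $s'$ along unary symbols. Then satisfiability and finite satisfiability are undecidable for $\exists\forall\exists^*$ sentences whose leading variable has sort $s'$ and whose universal variable has sort $s$.
\end{lemma}
\begin{proof}
Let $p_2$ be the finite branch of $s$, and let $p_1$ be a longer initial segment of the infinite branch that ends at a closed path $f$. These paths involve only unary symbols. The leading variable gives us a term $c$ of sort $1$. We write $c_i$ for $f^i(c)$.

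Besides the tiles and the processes, we use unary predicates $L$ and $E$ on sort $1$ and a relation $M$ of sort $1\times2$. The \emph{height} of $u$ is the least $i$ with $L(f^iu)$. An element $d$ has \emph{value} $t$ if $t$ is the only index with $M(c_t,d)$. Heights and values need not exist. We write ``if $\gamma$ then $\alpha$ else $\beta$'' for $(\gamma\wedge\alpha)\vee(\neg\gamma\wedge\beta)$, and abbreviate $\pr{Count}(u,e)\wedge\pr{Check}(k,e)$ by $\pr{Pick}(u,k,e)$. The first six rules are the following.
\begin{align*}
\pr{Once}(u,d)\to{}&\pr{Once}(fu,d)\wedge(\neg M(u,d)\vee\pr{Never}(fu,d))\\
\pr{Never}(u,d)\to{}&\neg M(u,d)\wedge\pr{Never}(fu,d)\\
\pr{Count}(u,d)\to{}&\pr{Once}(c,d)\wedge\big(\If L(u)\Then M(c,d)\\
&\qquad\Else\exists k\exists e\,(\pr{Pick}(fu,k,e)\wedge M(fk,d))\big)\\
\pr{Check}(v,d)\to{}&\If M(c,d)\Then v=c\Else\exists u\,(fu=v\wedge L(u)\wedge\pr{Search}(u,d))\\
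\pr{Search}(u,d)\to{}&\exists k\exists e\,\big(\pr{Pick}(u,k,e)\wedge\big(\If M(fk,d)\Then\pr{Return}(u,e)\\
&\qquad\Else\exists u'\,(fu'=u\wedge\neg L(u')\wedge\pr{Search}(u',d))\big)\big)\\
\pr{Return}(u,d)\to{}&\If L(u)\Then\pr{Check}(u,d)\Else\pr{Return}(fu,d)
\end{align*}
By the first two rules, $\pr{Once}(c,d)$ implies that $M(c_i,d)$ holds for at most one index $i$. We prove the following statements about an arbitrary model, by simultaneous induction on $t$.
\begin{enumerate}
\item[$(\mathrm A_t)$] If $\pr{Count}(u,d)$ holds and $u$ has height $t$, then $d$ has value $t$.
\item[$(\mathrm B_t)$] If $\pr{Check}(v,d)$ holds and $d$ has value $t$, then $v=c_t$.
\end{enumerate}
Together they say that if $\pr{Pick}(u,k,e)$ holds and $u$ has height $t$, then $e$ has value $t$ and $k=c_t$.

Both statements are immediate for $t=0$. Assume them up to $t$. If $\pr{Count}(u,d)$ holds and $u$ has height $t+1$, then the rule picks $k=c_t$ and gives $M(c_{t+1},d)$. This proves $(\mathrm A_{t+1})$.

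Now let $\pr{Check}(v,d)$ hold, where $d$ has value $t+1$. We get $u_0$ of height $0$ with $fu_0=v$ and $\pr{Search}(u_0,d)$. Suppose that $\pr{Search}(u_i,d)$ holds, where $u_i$ has height $i\le t$. The rule picks $k=c_i$ and some $e$ of value $i$. If $i<t$, then $M(fk,d)$ fails, so we get $u_{i+1}$ of height $i+1$ with $fu_{i+1}=u_i$ and $\pr{Search}(u_{i+1},d)$. For $i=t$ we get $\pr{Return}(u_t,e)$, which leads back to $\pr{Check}(u_0,e)$. By $(\mathrm B_t)$ we have $u_0=c_t$, and hence $v=c_{t+1}$. This completes the induction.

We add the start $L(c)\wedge\exists d\,(\pr{Count}(c,d)\wedge\pr{Grid}(c,d))$ and the rule
\begin{align*}
\pr{Grid}(u,d)\to{}&\exists k\exists k'\exists l\exists l'\exists e\,\Big(\pr{Pick}(u,k,e)\wedge\pr{Check}(l,d)\wedge\theta(k,k',l,l')\\
&\wedge\big(\If E(k)\Then k'=c\\
&\qquad\Else k'=fk\wedge\exists u'\,(fu'=u\wedge\neg L(u')\wedge\pr{Grid}(u',d))\big)\\
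&\wedge\big(\If E(l)\Then l'=c\\
&\qquad\Else l'=fl\wedge\exists d'\,(M(l',d')\wedge\pr{Once}(c,d')\wedge\pr{Grid}(u,d'))\big)\Big).
\end{align*}
In a model, let $m$ be least with $E(c_m)$, or $\infty$ if there is no such index. By induction, for all finite $i,j\le m$ the atom $\pr{Grid}(u,d)$ holds for some $u$ of height $i$ and some $d$ of value $j$. The rule then has to pick $k=c_i$ and $l=c_j$. So the pairs $(c_i,c_j)$ carry a tiling of $\mathbb{N}\times\mathbb{N}$ or of the torus of side $m+1$. In either case the system tiles $\mathbb{N}\times\mathbb{N}$.

Conversely, suppose that the torus of side $m+1$ is tiled. Let the sorts be $\{0,\dots,m+1\}\times\{0,\dots,m\}$ and $\{0,\dots,m\}$. Put $c=(0,0)$, $f(i,0)=(\min(i+1,m+1),0)$, and $f(i,j)=(i,j-1)$ for $j>0$. Thus $c_i=(i,0)$ for $i\le m+1$. Let $L$ consist of the $c_i$, let $E=\{c_m\}$, and copy the tiling to the pairs $(c_i,c_j)$ with $i,j\le m$. With the indices ranging over all values permitted by the sorts, define
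\begin{align*}
M=\pr{Check}&=\{(c_t,t)\}, & \pr{Once}&=\{(c_i,t)\},\\
\pr{Never}&=\{(c_i,t)\mid i>t\}, & \pr{Count}&=\{((i,t),t)\},\\
\pr{Search}&=\{((t,j),t+1)\mid j\le t\}, & \pr{Return}&=\{((t,j),t)\},\\
\pr{Grid}&=\{((0,j),t)\}.
\end{align*}
Every demand $\pr{Pick}((i,j),k,e)$ is met by $k=c_j$ and $e=j$. The rule for $\pr{Check}(c_{t+1},t+1)$ is met by $u=c_t$. The demands for $u'$ at $(i,j)$ are met by $(i,j+1)$, and the demand for $d'$ at $t$ is met by $t+1$. With these choices all rules and the start hold. Lemma \ref{lem:rules} finishes the proof.
\end{proof}

The negative part of Theorem \ref{thm:main} follows from Lemmas \ref{lem:wild} and \ref{lem:fork}, where in the latter we take $s'$ on the cycle itself. For Theorem \ref{thm:leading}, the two ways in which $(*)$ can fail are exactly the hypotheses of these two lemmas.

\section{Conclusions}

We have classified the finite many-sorted signatures over which the Ackermann fragment with equality and arbitrary relations is decidable. When the leading quantifiers are unrestricted, each universally quantified sort must be stratified or linear. Without leading quantifiers forked sorts can be admitted as well, and a single leading quantifier on the cycle of such a sort destroys decidability.

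Two questions are left untreated. First, we have not determined the complexity of the decidable cases, and Lemma \ref{lem:gap} provides no elementary bound. Second, for symbols of higher arity we have shown that $(*)$ is sufficient for decidability, but our proof of its necessity uses leading quantifiers to fix the extra arguments. A classification for such signatures with few or no leading quantifiers would need a finer condition than ours.

\end{document}
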